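# NONPARAMETRIC REGRESSION SUBJECT TO CONVEX CONSTRAINTS, WITH LOCAL CONTROL OF RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting an estimator of a monotone regression mean onto the monotone functions cannot increase its total squared error, but it can move error into regions where the estimator was accurate. We show that this can be avoided, for monotonicity in any dimension and for every other closed convex constraint that the mean satisfies. Given $M$ regions, each with a pilot estimate built from independent data, we construct one estimator that obeys the constraint and whose risk on every region exceeds that of the pilot by at most $c\,n^{-1}\log M$. The list may also include convex properties that are not known to hold. The estimator then lies within mean squared distance $c\,n^{-1}\log M$ of each one that the mean possesses. The bounds involve neither smoothness, dimension nor entropy. They are proved for Gaussian errors of known variance on an arbitrary fixed design, where the best constant is $c=2\sigma^2$, and for sub-Gaussian errors and bounded functions under a known random design. In the Gaussian case, linear smoothers computed from the same data may serve as pilots, at the price of a factor $(1-\epsilon)^{-1}$ on their risk and $\epsilon^{-1}$ on the remainder. The method averages constrained fits obtained under successively tilted weights.

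*AMS subject classifications.* Primary 62G08; secondary 62C20.

*Key words and phrases.* Aggregation, convex regression, isotonic regression, oracle inequality, projection, spatial adaptation, tilting.

## 1. Introduction

We describe a way to make a regression estimator satisfy a shape constraint without spoiling it where it was already accurate. Let the regression mean $g$ be known to lie in a closed convex set $\mathcal C$, such as the increasing functions or the convex functions of $d$ variables. Write $\|v\|_B^2$ for the integral of $v^2$ over a region $B$, with respect to the design distribution. Given regions $B_j$, and pilot estimates $f_j$ computed from independent data, we construct a single $\hat g\in\mathcal C$ with

$$E\|\hat g-g\|_{B_j}^2\le \|f_j-g\|_{B_j}^2+c\,\frac{\log M}{n}\qquad\text{for every } j. \tag{1.1}$$

The construction also accepts closed convex sets $\mathcal K_j$, representing properties that $g$ may or may not have. The same estimator then satisfies

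$$E\operatorname{dist}(\hat g,\mathcal K_j)^2\le c\,\frac{\log M}{n}\qquad\text{for every } j \text{ such that } g\in\mathcal K_j. \tag{1.2}$$

Here $M$ is the total number of regions and sets. For Gaussian errors with known variance, on a fixed design covered by the regions, $c=2\sigma^2$, and this is best possible. For sub-Gaussian errors, a known design distribution and functions confined to an interval of length $L$, we obtain $c=2\sigma^2+4L^2$.

The problem comes from Hall and Huang (2001). They wanted a monotonizing step that accepts the experimenter's own smoother, leaves it essentially unchanged away from trouble spots, retains smoothness and can be combined with other constraints. They proposed tilting the empirical distribution. They proved that its effect is local when $g$ is a smooth univariate function whose derivative is positive except at isolated points. They also raised the question of whether some ways of monotonizing are better than others in minimax terms.

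The general guarantees now available are of two kinds. The first is global. A projection reduces error in the norm that defines it [Robertson, Wright and Dykstra (1988), Mammen, Marron, Turlach and Wand (2001)]. Rearrangement and related operators reduce $L_p$ or uniform error over the whole domain [Chernozhukov, Fernández-Val and Galichon (2009), Chen et al. (2021)]. Freyberger and Kappenberg (2026) study the choice of norm. The second kind of guarantee shows that the correction is asymptotically negligible when $g$ is regular and strictly increasing [Mammen (1991), Dette, Neumeyer and Pilz (2006), Westling, van der Laan and Carone (2020)].

Neither kind prevents a pilot's errors in one place from damaging the corrected estimate in another. We shall see that isotonic projection and rearrangement can raise the risk of a kernel estimator on an interval from order $n^{-8/9}$ to at least order $n^{-2/9}$. Inequality (1.1) excludes this on all listed regions at once. One consequence, in the Gaussian model, is a monotone or convex estimator that adapts to any degree of smoothness on every rectangle, in every dimension, however irregular $g$ is elsewhere.

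Inequality (1.2) says that convex properties can be approximately imposed without being identified. In general one cannot test whether $g\in\mathcal K_j$ at squared distances of smaller order than $n^{-1/2}$, yet (1.2) has order $n^{-1}\log M$. The closest result we know is that of Donoho (1995), who showed that a soft-thresholding estimate is, with high probability, at least as smooth as the truth in a wide scale of norms. That result rests on a basis that is unconditional for all the norms, whereas our sets need have nothing in common. For two sets, a bound like (1.2) follows from tests between convex hypotheses [Goldenshluger, Juditsky and Nemirovski (2015)]. Pairwise tests do not settle the general case, since convex sets can meet in pairs while no point is near all of them.

Our tools are borrowed from aggregation and sequential prediction. Averaging exponentially weighted fits over time is the progressive mixture idea of Yang (2000) and Catoni (2004); see also Juditsky, Rigollet and Tsybakov (2008). Splitting Gaussian data by added noise appears in Nemirovski (2000). Weights attached to regions are the specialists of Freund et al. (1997). They give regionwise guarantees in Blum and Lykouris (2020) and Tosh and Hsu (2022), but the combined predictors there are not required to lie in a constraint set.

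Competing against transformations of one's own forecast follows Gordon, Greenwald and Marks (2008), and Cai et al. (2025) treat proximal maps in that role. Choosing each forecast so that total weight cannot grow is the principle of defensive forecasting [Vovk, Takemura and Shafer (2005)]. To our knowledge, (1.1) for a constrained estimator, (1.2), and their sharpness are new.

Section 2 defines the method and Section 3 illustrates it. The theorems are stated in Section 4 and proved in Section 5. The Appendix treats an unknown design distribution, when the points at which estimates are needed are available in advance. "Increasing" means nondecreasing in each coordinate, and rectangles have sides parallel to the axes.

## 2. Methodology

We observe $Y_i=g(X_i)+\varepsilon_i$, for $1\le i\le n$, under one of two models.

*Model F.* The $X_i$ are fixed and distinct, and $P$ is their empirical distribution. The errors are independent $N(0,\sigma^2)$, with $\sigma$ known. Functions are identified with their vectors of values at the design points.

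*Model R.* The pairs $(X_i,Y_i)$ are independent and identically distributed, and the law $P$ of $X_i$ is known. For a known $\sigma$ and all real $\lambda$, $E(e^{\lambda\varepsilon_i}\mid X_i)\le e^{\lambda^2\sigma^2/2}$.

Inner products, norms and distances are those of $L_2(P)$. The constraint set $\mathcal C$ is nonempty, closed and convex. The experimenter lists $M$ criteria and gives them weights $\pi_j>0$ that sum to 1. Each criterion is of one of two types, and determines a convex function $G_j$ with gradient $2\phi_j$.

An *accuracy criterion* consists of a pilot $f_j$ and a seminorm $\|v\|_j^2=\langle Q_jv,v\rangle$, where $Q_j$ is self-adjoint and $0\le Q_j\le I$. In Model R we require $Q_j$ to be multiplication by a function with values in $[0,1]$. The indicator of $B$ gives $\|\cdot\|_B$. We put

$$G_j(u)=\|u-f_j\|_j^2,\qquad \phi_j(u)=Q_j(u-f_j).$$

A *shape criterion* is a nonempty closed convex set $\mathcal K_j$. With $\Pi_j$ denoting projection onto it, we put

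$$G_j(u)=\operatorname{dist}(u,\mathcal K_j)^2,\qquad \phi_j(u)=u-\Pi_ju .$$

In both cases $u-\phi_j(u)$ is the repair of $u$ that criterion $j$ proposes. For a region, the repair overwrites $u$ there by the pilot. For a set, it projects $u$ onto the set. The repaired function need not lie in $\mathcal C$.

The pilots are treated as nonrandom, which covers pilots computed from independent data. For the present we also assume that

$$g,\text{ the pilots, and all members of }\mathcal C\text{ and the }\mathcal K_j\text{ take values in a known interval of length }L. \tag{2.1}$$

Theorem 4.3 relaxes both requirements in Model F.

The data are used in $T$ steps. In Model R, take $T=n$ and define

$$\ell_t(u)=\{Y_t-u(X_t)\}^2,\qquad q_t(v)=v(X_t)^2 .$$

In Model F, $T$ may be any positive integer. Generate independent $N(0,T\sigma^2I)$ vectors $Z_1,\dots,Z_T$, with average $\bar Z$, and put $Y^{(t)}=Y+Z_t-\bar Z$. A covariance calculation shows that the $Y^{(t)}$ are independent $N(g,T\sigma^2I)$. Define

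$$\ell_t(u)=\|Y^{(t)}-u\|^2,\qquad q_t(v)=\|v\|^2 .$$

Choose $0\le\gamma<1$, and set

$$\rho=\frac{2\sigma^2}{n}+\frac{4L^2}{T},\qquad \eta=\frac{1-\gamma}{T\rho}. \tag{2.2}$$

Start from $W_{0j}=\pi_j$. At step $t$, let

$$u_t\ \text{ minimize }\ \sum_j W_{t-1,j}\,G_j(u)\ \text{ over } u\in\mathcal C. \tag{2.3}$$

A minimizer exists by weak compactness, and we take the one of least norm. Then, writing $\phi_{tj}=\phi_j(u_t)$, put

$$D_{tj}=\ell_t(u_t)-\ell_t(u_t-\phi_{tj})+\gamma\,q_t(\phi_{tj}),\qquad W_{tj}=W_{t-1,j}\,e^{\eta D_{tj}}. \tag{2.4}$$

Thus a criterion gains weight when its repair would have predicted the new data better. The estimator is

$$\hat g=T^{-1}\sum_{t=1}^T u_t, \tag{2.5}$$

and it lies in $\mathcal C$ by convexity. We write $W_t=\sum_jW_{tj}$ for the total weight. The responses enter (2.3) only through the weights. No member of $\mathcal C$ is ever fitted to them directly, and the size of $\mathcal C$ will not appear in our bounds.

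Suppose, in Model F, that $\mathcal C$ is the class of increasing functions with values in the interval at (2.1), that there is a single pilot $f$, and that the criteria are regions $B_j$ covering the design. Then $u_t$ is the isotonic regression of $f$ under the tilted empirical distribution

$$p_{ti}\propto\sum_jW_{t-1,j}\,1(X_i\in B_j).$$

The max–min formula for isotonic regression gives

$$\min_{z\ge x}f(z)\le u_t(x)\le\max_{y\le x}f(y),$$

and the same bounds hold for $\hat g$. Hence $\hat g=f$ at every design point that is involved in no violation of monotonicity. Moreover, $\max|\hat g-g|\le\max|f-g|$ whenever $g$ is increasing.

## 3. Illustrations

The examples are analytic; we report no simulations.

**EXAMPLE 1** (A distant jump). In Model F, let $X_i=i/n$ and $g(x)=1(x>\tfrac12)$. Take

$$f(x)=(nh)^{-1}\sum_iK\{(x-X_i)/h\}\,Y_i,\qquad h\asymp n^{-1/9},$$

where $K$ is Lipschitz, symmetric and supported on $[-1,1]$, with $\int K=1$ and $\int t^2K(t)\,dt=0$. On $B=[0,\tfrac14]$ this estimator is unbiased for large $n$, and $E\|f-g\|_B^2=O(n^{-8/9})$.

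Let $f^*$ be either the isotonic regression or the increasing rearrangement of the values $f(X_i)$. Put $J(z)=\int_{-1}^z(z-t)K(t)\,dt$. Since $\int_{-1}^0J=\frac12\int_{-1}^0t^2K(t)\,dt=0$ and $J'(0)=\frac12$, there is $z_0\in(-1,0)$ with $J(z_0)<0$. The mean of $f(x)$ vanishes for $x\le\frac12-h$, and equals $J'\{(x-\frac12)/h\}+O\{(nh)^{-1}\}$ for $\frac12-h<x\le\frac12$. So, with $m=\lfloor n(\frac12+z_0h)\rfloor$,

$$n^{-1}\sum_{i\le m}Ef(X_i)=hJ(z_0)+O(n^{-1}).$$

For either correction, the partial sums of $f^*$ do not exceed those of $f$. As $f^*$ is increasing, its average over $B$ is at most its average over the first $m$ points. The expected average over $B$ is therefore at most $\{2+o(1)\}hJ(z_0)$. By Jensen's inequality,

$$E\|f^*-g\|_B^2\ge\{1+o(1)\}\,J(z_0)^2h^2\asymp n^{-2/9}.$$

In contrast, Theorem 4.3, applied to all intervals, gives an increasing estimator with risk $O(n^{-8/9})$ on $B$. It is not told where the jump is.

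**EXAMPLE 2** (Unknown local shape). In Model F, let the design lie in $[0,1]^d$, and let all functions take values in $[0,1]$. Rectangles pick out at most $n^{2d}$ nonempty subsets of the design. For each rectangle, list the functions that are, on that rectangle:

- monotone with a given pattern of directions;
- convex, or concave, or additive;
- in a Hölder ball whose exponent and radius belong to $\{1,\dots,n\}$.

Each of these classes is convex, and we take its closure. With equal weights and $T=n$, Theorem 4.1 puts $\hat g$ within mean squared distance $O(dn^{-1}\log n)$ of every listed class that contains $g$. The bound concerns each class separately, so an intersection of interest should be listed as a further set. Accuracy criteria may be included at the same time.

Shape criteria also handle nonquadratic losses. Let $N$ be any seminorm with $N\le\|\cdot\|$, such as the $L_1$ norm on a region. List the sets $\{v:N(v-f)\le i/n\}$ for $1\le i\le n$. Applying Theorem 4.1, with $\gamma=0$, to the smallest one that contains $g$ gives

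$$E\,N(\hat g-g)\le 2N(f-g)+n^{-1}+(\rho\log M)^{1/2}.$$

**EXAMPLE 3** (Smoothness and derivatives). The estimator (2.5) is not automatically as smooth as its pilots. Known bounds on derivatives of $g$, or known moments, can be built into $\mathcal C$. They then hold exactly for $\hat g$, and the remainder in (1.1) does not change.

Alternatively, one may smooth afterwards. In Model F with $d=1$, let $A_jv$ be a derivative of the Gasser–Müller estimate computed from responses $v$, regarded as an element of $L_2$ of an interval. The order of the derivative, the interval and the bandwidth may all vary with $j$. Apply Theorem 4.3 with pilot $Y$ and seminorms $\|A_jv\|/\|A_j\|$, adding one criterion with $Q_j=I$. For increasing $g$ we obtain a single increasing vector $\hat g$ such that, for all $j$,

$$E\|A_j(\hat g-g)\|^2\le\frac{E\|A_j(Y-g)\|^2}{1-\epsilon}+\frac{2\sigma^2\|A_j\|^2\log M}{\epsilon n}.$$

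With a nonnegative kernel, and end cells extended to infinity, this smoother preserves monotonicity [see Pinelis (2020)]. Using $\hat g$ in place of the responses therefore gives increasing curves as smooth as the kernel. The display controls their stochastic error, and that of their derivatives, on every listed interval and at every listed bandwidth.

## 4. Theoretical properties

Our first result contains (1.1) and (1.2) for bounded functions; take $\gamma=0$ and $\pi_j=1/M$. In Model F, the term $4L^2/T$ in $\rho$ can be made as small as desired. For $\gamma>0$, part (a) also shows that the correction is local. Its size on a region is controlled by the pilot's error on that region alone.

**THEOREM 4.1.** *Assume Model F or Model R, condition (2.1), and $g\in\mathcal C$. Put $r_j=(1-\gamma)^{-1}\rho\log(1/\pi_j)$.*

(a) *For each accuracy criterion,*

$$E\|\hat g-g\|_j^2+\gamma\,E\|\hat g-f_j\|_j^2\le\|f_j-g\|_j^2+r_j .$$

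(b) *For each shape criterion,*

$$\{E\operatorname{dist}(\hat g,\mathcal K_j)^2\}^{1/2}\le2\operatorname{dist}(g,\mathcal K_j)+r_j^{1/2}.$$

The pilots may themselves be projections of one estimator onto $\mathcal C$ in different norms. Then $\hat g$ matches each projection in its own norm, up to $r_j$, so there is no need to choose among them.

Next we bound all criteria simultaneously, with high probability. The bound is observable, and it remains valid if the constraint is false.

**THEOREM 4.2.** *Assume Model F or Model R, and (2.1). Take $\gamma=\frac12$ and $0<\alpha<1$, and put*

$$s_j=2\rho\log\{W_T/(\alpha\pi_j^2)\}.$$

(a) *Whether or not $g\in\mathcal C$, the following hold together with probability at least $1-\alpha$:*

$$\|\hat g-g\|_j^2\le\|f_j-g\|_j^2+s_j\quad\text{for all accuracy criteria},$$

$$\operatorname{dist}(\hat g,\mathcal K_j)^2\le s_j\quad\text{for all shape criteria with } g\in\mathcal K_j .$$

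(b) *If $g\in\mathcal C$ then $EW_T\le1$, and so $W_T<1/\alpha$ with probability at least $1-\alpha$.*

Thus $W_T$ is an e-value for the constraint, in the sense of Grünwald, de Heide and Koolen (2024). Rejecting when $W_T\ge1/\alpha$ gives a test of level $\alpha$. Except with probability $\alpha$, either this test rejects or no listed loss has been increased by more than $4\rho\log\{1/(\alpha\pi_j)\}$.

The theorem also covers a constraint that is a union of $N$ closed convex sets, such as unimodality on a fixed univariate design. Run the method on each set and keep the run with the smallest $W_T$. Apply (a) to each run at level $\alpha/N$, and (b) to a set containing $g$. With probability at least $1-2\alpha$, the bounds in (a) hold with $s_j$ replaced by $2\rho\log\{N/(\alpha\pi_j)^2\}$.

In Model F we can remove boundedness, and can compare $\hat g$ with linear smoothers that use all the data. These include kernel, local polynomial, series and spline estimators with fixed smoothing parameters.

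**THEOREM 4.3.** *Assume Model F, but not (2.1). Suppose the sum of the $Q_j$ over the accuracy criteria is positive definite. Let the pilots be $S_jY$, for fixed matrices $S_j$, and let $0<\epsilon<1$. There is an estimator $\tilde g$ with values in $\mathcal C$ such that, for all $g\in\mathcal C$,*

$$E\|\tilde g-g\|_j^2\le\frac{E\|S_jY-g\|_j^2}{1-\epsilon}+\frac{2\sigma^2\log(1/\pi_j)}{\epsilon n}$$

*for each accuracy criterion, and*

$$E\operatorname{dist}(\tilde g,\mathcal K_j)^2\le\frac{2\sigma^2\log(1/\pi_j)}{\epsilon n}$$

*for each shape criterion with $g\in\mathcal K_j$. For nonrandom pilots, the same holds with the divisors $1-\epsilon$ and $\epsilon$ deleted.*

A region may be listed with many bandwidths. Take equal weights, let $\lambda\to\infty$, and put $\epsilon=\lambda^{-1/2}$. Then $\tilde g$ attains the risk of the best listed bandwidth, up to a factor $1+o(1)$, on every region where that risk is at least $\lambda\sigma^2n^{-1}\log M$.

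Let $H(s,\Lambda)$ be the class of functions on $[0,1]^d$ whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $\Lambda$.

**COROLLARY 4.1.** *Assume Model F, with any design of $n\ge2$ points in $[0,1]^d$, and let $\mathcal C$ be any nonempty closed convex set. There is one estimator $\tilde g\in\mathcal C$ with the following properties, for all $g\in\mathcal C$ and all rectangles $B$. If $g$ agrees on $B$ with a member of $H(s,\Lambda)$, where $0<s<n$, then*

$$E\|\tilde g-g\|_B^2\le C(s,\Lambda,d,\sigma)\,n^{-2s/(2s+d)}.$$

*If $g$ agrees on $B$ with a polynomial of degree $q<n$, the bound is $C(q,d,\sigma)\,n^{-1}\log n$.*

The first rate is the classical one for unconstrained estimation with known smoothness [Stone (1982)]. Here the estimator obeys the constraint on the whole design, and knows none of $s$, $\Lambda$ and $B$.

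Our last theorem gives lower bounds. Parts (a) and (b) show that the constant $2\sigma^2$ is sharp in (1.1), even with a single pilot, and in (1.2). Part (c) shows that the order $n^{-1}\log M$ is needed already for univariate monotonicity. Part (d) shows that (1.2) fails without convexity.

**THEOREM 4.4.** *Assume Model F.*

(a) *For each $c<2$ and all sufficiently large $n=M$, there are a compact convex set $\mathcal C$, a pilot $f$ and $M$ regions such that every estimator $\check g$ with values in $\mathcal C$ has*

$$\sup_{g\in\mathcal C}\max_j\big\{E\|\check g-g\|_{B_j}^2-\|f-g\|_{B_j}^2\big\}\ge c\,\sigma^2n^{-1}\log M. \tag{4.1}$$

(b) *For each $c<2$ and all sufficiently large $n=M$, there are compact convex sets $\mathcal K_1,\dots,\mathcal K_M$ such that every estimator has*

$$\max_j\sup_{g\in\mathcal K_j}E\operatorname{dist}(\check g,\mathcal K_j)^2\ge c\,\sigma^2n^{-1}\log M. \tag{4.2}$$

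(c) *Let $n=2m$, and let $\mathcal C$ be the increasing sequences. There are a pilot and $M=2^m$ regions for which (4.1) holds with $c=\frac15$.*

(d) *For each $n$ there are two compact sets, one of them not convex, for which the left side of (4.2) is at least $\sigma^2/(7n^{1/2})$ for every estimator.*

Two limitations should be noted. First, $\|\cdot\|_B^2$ is not divided by $P(B)$. In terms of average error on $B$, the remainder in (1.1) is $c\log M/\{nP(B)\}$, so we make no claim about pointwise rates. Second, we do not know whether the divisors $1-\epsilon$ and $\epsilon$ can both be removed for linear pilots computed from the same data.

## 5. Technical arguments

### 5.1. Proof of Theorem 4.1

Let $E_{t-1}$ denote expectation given the data used before step $t$. Let $E'$ denote expectation given those data and, in Model R, also $X_t$. Put $\tau^2=T\sigma^2/n$. By (2.2),

$$1-\gamma=\eta\,(2\tau^2+4L^2),\qquad \eta L^2\le\tfrac14. \tag{5.1}$$

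We shall use the elementary inequality

$$e^{x-x^2}\le1+x\qquad\text{for } x\ge-\tfrac12. \tag{5.2}$$

*Step* (i) [One update]. Fix $t$ and $j$, and write $u=u_t$, $\phi=\phi_{tj}$ and $q=q_t(\phi)$. In Model F, put

$$a=\langle\phi,u-g\rangle,\qquad \xi=\langle\phi,Y^{(t)}-g\rangle .$$

In Model R, put

$$a=\phi(X_t)\,(u-g)(X_t),\qquad \xi=\phi(X_t)\,\varepsilon_t .$$

Expanding the squares in (2.4) gives, in both models,

$$D_{tj}=2a-2\xi-(1-\gamma)q,\qquad E'e^{\lambda\xi}\le e^{\lambda^2\tau^2q/2}. \tag{5.3}$$

Also $E'\xi=0$, $E_{t-1}a=\langle\phi,u-g\rangle$ and $E_{t-1}q=\|\phi\|^2$.

By (2.1), $\|\phi\|\le L$ in Model F and $|\phi|\le L$ in Model R. Hence $a^2\le L^2q$ and $|a|\le L^2$. Using (5.3), then (5.1), and then (5.2) with $x=2\eta a$, we obtain

$$E'e^{\eta D_{tj}}\le\exp\{2\eta a+2\eta^2\tau^2q-\eta(1-\gamma)q\}=\exp(2\eta a-4\eta^2L^2q)\le1+2\eta a .$$

Therefore

$$E_{t-1}e^{\eta D_{tj}}\le1+2\eta\,\langle\phi_{tj},u_t-g\rangle. \tag{5.4}$$

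*Step* (ii) [Total weight]. The objective in (2.3) has gradient $2\sum_jW_{t-1,j}\phi_j$. Since $g\in\mathcal C$, its derivative at $u_t$ in the direction $g-u_t$ is nonnegative. That is,

$$\sum_jW_{t-1,j}\,\langle\phi_{tj},u_t-g\rangle\le0 .$$

Multiplying (5.4) by $W_{t-1,j}$ and summing over $j$ gives $E_{t-1}W_t\le W_{t-1}$. Hence

$$EW_T\le1. \tag{5.5}$$

Now $\pi_j\exp(\eta\sum_tD_{tj})\le W_T$, so Jensen's inequality gives $\eta\sum_tED_{tj}\le\log(1/\pi_j)$. By (5.3) and (2.2), this is

$$T^{-1}\sum_tE\big\{2\langle\phi_{tj},u_t-g\rangle-(1-\gamma)\|\phi_{tj}\|^2\big\}\le r_j. \tag{5.6}$$

*Step* (iii) [Accuracy criteria]. Since $Q_j^2\le Q_j$, we have $\|\phi_j(u)\|^2\le\|u-f_j\|_j^2$. Moreover,

$$2\langle\phi_j(u),u-g\rangle=\|u-g\|_j^2-\|f_j-g\|_j^2+\|u-f_j\|_j^2 .$$

It follows that

$$2\langle\phi_j(u),u-g\rangle-(1-\gamma)\|\phi_j(u)\|^2\ge\|u-g\|_j^2+\gamma\|u-f_j\|_j^2-\|f_j-g\|_j^2. \tag{5.7}$$

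The right side is convex in $u$. Substituting in (5.6) and using (2.5) proves (a).

*Step* (iv) [Shape criteria]. Put $\delta=\operatorname{dist}(g,\mathcal K_j)$. The characterization of a projection gives $\langle\phi_j(u),\Pi_ju-\Pi_jg\rangle\ge0$. Writing

$$u-g=\phi_j(u)+(\Pi_ju-\Pi_jg)+(\Pi_jg-g),$$

we deduce that

$$\langle\phi_j(u),u-g\rangle\ge\|\phi_j(u)\|^2-\delta\,\|\phi_j(u)\|. \tag{5.8}$$

Let $b^2=T^{-1}\sum_tE\|\phi_{tj}\|^2$. By (5.6), (5.8) and the Cauchy–Schwarz inequality, $b^2-2\delta b\le r_j$. Hence $b\le2\delta+r_j^{1/2}$. The squared distance to a convex set is a convex function, so $E\operatorname{dist}(\hat g,\mathcal K_j)^2\le b^2$. This proves (b). □

### 5.2. Proof of Theorem 4.2

Part (b) follows from (5.5) and Markov's inequality. For (a), put

$$H_{tj}=2\langle\phi_{tj},u_t-g\rangle-\|\phi_{tj}\|^2 .$$

We claim that, without assuming $g\in\mathcal C$,

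$$E_{t-1}\exp\{\eta(H_{tj}-D_{tj})\}\le1. \tag{5.9}$$

In the notation of Step (i), let $\kappa=2a-q$. Then $E_{t-1}\kappa=H_{tj}$ and, since $\gamma=\frac12$, $D_{tj}=\kappa-2\xi+\frac12q$. By (5.3) and (5.1),

$$E'e^{-\eta D_{tj}}\le\exp\big(-\eta\kappa+2\eta^2\tau^2q-\tfrac12\eta q\big)=\exp(-\eta\kappa-4\eta^2L^2q). \tag{5.10}$$

In Model F we have $\kappa=H_{tj}$, and (5.9) follows.

In Model R, the function $v=u-\phi$ takes values in the interval at (2.1). Indeed, it is either a pointwise convex combination of $u$ and $f_j$, or a member of $\mathcal K_j$. Evaluating at $X_t$,

$$\kappa=(u-g)^2-(v-g)^2=\phi\,(u+v-2g).$$

Thus $|\kappa|\le L^2$ and $\kappa^2\le4L^2q$. By (5.2), the right side of (5.10) is at most $1-\eta\kappa$. Therefore $E_{t-1}e^{-\eta D_{tj}}\le1-\eta H_{tj}\le e^{-\eta H_{tj}}$, which is (5.9).

By (5.9), the variable $\sum_j\pi_j\exp\{\eta\sum_t(H_{tj}-D_{tj})\}$ has mean at most 1. With probability at least $1-\alpha$ it is at most $1/\alpha$. On that event, for all $j$,

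$$\eta\sum_tH_{tj}\le\eta\sum_tD_{tj}+\log\frac1{\alpha\pi_j}\le\log\frac{W_T}{\alpha\pi_j^2}.$$

Since $(\eta T)^{-1}=2\rho$, this says that $T^{-1}\sum_tH_{tj}\le s_j$.

For an accuracy criterion, (5.7) with $\gamma=0$ gives $H_{tj}\ge\|u_t-g\|_j^2-\|f_j-g\|_j^2$. For a shape criterion with $g\in\mathcal K_j$, (5.8) gives $H_{tj}\ge\operatorname{dist}(u_t,\mathcal K_j)^2$. Both lower bounds are convex in $u_t$, and (a) follows. □

### 5.3. Proof of Theorem 4.3

Generate $Z\sim N(0,\sigma^2I)$, and put

$$Y'=Y+\{\epsilon/(1-\epsilon)\}^{1/2}Z,\qquad Y''=Y-\{(1-\epsilon)/\epsilon\}^{1/2}Z .$$

These vectors are independent and Gaussian, with mean $g$ and variances $\sigma^2/(1-\epsilon)$ and $\sigma^2/\epsilon$ per coordinate. The pilot $f_j=S_jY'$ has the same bias as $S_jY$, and $(1-\epsilon)^{-1}$ times its covariance. Hence

$$E\|f_j-g\|_j^2\le(1-\epsilon)^{-1}E\|S_jY-g\|_j^2 .$$

Intersect $\mathcal C$ and the $\mathcal K_j$ with $[-k,k]^n$, where the integer $k$ is so large that all the intersections are nonempty. Given $Y'$, choose an interval containing $[-k,k]$ and all values of the pilots, and let $L$ be its length. Then choose $T$ so that $4L^2T^{-1}\max_j\log(1/\pi_j)\le1/k$.

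Apply the method to $Y''$, with variance $\sigma^2/\epsilon$ and $\gamma=0$. Let $\bar g_k(Y)$ be the average of the resulting estimator over all the auxiliary randomization. It takes values in $\mathcal C$. By Theorem 4.1, applied conditionally on $Y'$, and Jensen's inequality, $\bar g_k$ satisfies the asserted bounds with an added term $1/k$, for all $g\in\mathcal C\cap[-k,k]^n$.

Fix $g_0\in\mathcal C$. As $\sum_jQ_j$ is positive definite, these bounds show that $(\bar g_k)$ is bounded in $L_2$ of the law of $Y$ under $g_0$. By weak compactness and Mazur's lemma, there are convex combinations $g_k^*$ of $\{\bar g_l:l\ge k\}$ that converge in that space. A subsequence converges almost everywhere, to a limit $\tilde g\in\mathcal C$. On the exceptional null set, put $\tilde g=g_0$.

By convexity, $g_k^*$ satisfies the bounds just established for $\bar g_k$. The laws of $Y$ under different $g$ have the same null sets, so Fatou's lemma gives the result for every $g\in\mathcal C$. For nonrandom pilots, omit the splitting and use $Y$ in place of $Y''$. □

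### 5.4. Proof of Corollary 4.1

A nonempty set of design points cut out by a rectangle is determined by its bounding box, so there are at most $n^{2d}$ such sets. For each of them, and for integers $1\le k\le n$ and $0\le q<n$, define a pilot as follows. Partition $[0,1]^d$ into cubes of side $1/k$. In each cube, fit a polynomial of degree $q$ by least squares to those data whose design points lie in the rectangle. This gives $M\le n^{2d+2}$ accuracy criteria, and some have $Q_j=I$.

On its rectangle $B$, such a pilot is an orthogonal projection of rank at most $k^d(q+1)^d$. Its variance contribution is therefore at most $\sigma^2k^d(q+1)^d/n$. If $g$ agrees on $B$ with a member of $H(s,\Lambda)$ and $q=\lceil s\rceil-1$, Taylor's theorem bounds the squared bias by $C(s,\Lambda,d)\,k^{-2s}$. Take $k=\lceil n^{1/(2s+d)}\rceil$. In the polynomial case take $k=1$, for which the bias vanishes.

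Now apply Theorem 4.3 with $\epsilon=\frac12$ and equal weights. The remainder is at most $8(d+1)\sigma^2n^{-1}\log n$, which is absorbed in both bounds. □

### 5.5. Proof of Theorem 4.4

*Part* (a). Choose $c'>0$ with $c<c'<2$, and put $A=\sigma(c'\log M)^{1/2}$. Let

$$\mathcal C=\Big\{v:\ v_i\ge0,\ \sum_iv_i\le A\Big\},\qquad f\equiv A,\qquad B_j=\{X_j\}.$$

Let $E_j$ and $p_j$ be the expectation and data density under $g=Ae_j$, where $e_j$ is the $j$th coordinate vector. For this $g$, the pilot has no error on $B_j$.

If $\check g\in\mathcal C$, the numbers $\check g_j/A$ are nonnegative and sum to at most 1. Hence

$$\beta\equiv\frac1M\sum_jE_j\frac{\check g_j}{A}\le\frac1M\int\max_jp_j=\Pr\Big(A+\varepsilon_1>\max_{i\ge2}\varepsilon_i\Big).$$

This probability tends to 0, because $\max_{i\ge2}\varepsilon_i/\{\sigma(2\log M)^{1/2}\}\to1$ in probability. By Jensen's inequality,

$$M^{-1}\sum_jE_j(\check g_j-A)^2\ge A^2(1-\beta)^2 .$$

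Dividing by $n$ gives (4.1).

*Part* (b). Take $\mathcal K_j=\{Ae_j\}$. Projecting an estimator onto the set $\mathcal C$ of part (a) does not increase its distance from any $Ae_j$. The preceding bound therefore applies.

*Part* (c). Put $a=\sigma/\sqrt2$, and divide the design into $m$ consecutive pairs. On the $i$th pair, let $f$ take the values $(2i+1)a$ and $(2i-1)a$, in that order. For $\omega\in\{-1,1\}^m$, let $g_\omega$ equal $(2i+\omega_i)a$ at both points of the pair. Each $g_\omega$ is increasing. Let $B_\omega$ contain the left point of pair $i$ if $\omega_i=1$, and the right point otherwise. Then $f=g_\omega$ on $B_\omega$.

If an increasing estimate takes values $y\le z$ on pair $i$, then

$$\{y-(2i+1)a\}^2+\{z-(2i-1)a\}^2\ge2a^2 .$$

Data densities $p_+$ and $p_-$ that differ only in $\omega_i$ satisfy $\int\min(p_+,p_-)=2\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Averaging over $\omega$, each pair therefore contributes at least $2a^2\Phi(-1)=\sigma^2\Phi(-1)$ to $nE\|\check g-g_\omega\|_{B_\omega}^2$. Since $m=\log M/\log2$ and $\Phi(-1)/\log2>\frac15$, the result follows.

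*Part* (d). Put $a=\sigma n^{-1/4}$, $\mathcal K_1=\{0\}$ and $\mathcal K_2=\{-a,a\}^n$. Let $p_1$ be the data density under $g=0$, and let $p_2$ be the uniform mixture of the densities for $g\in\mathcal K_2$. Then

$$\int p_2^2/p_1=\cosh^n(a^2/\sigma^2)\le e^{1/2},$$

so that

$$\int\min(p_1,p_2)\ge1-\tfrac12(e^{1/2}-1)^{1/2}>0.59 .$$

For every $v$ we have $\operatorname{dist}(v,\mathcal K_1)^2+\operatorname{dist}(v,\mathcal K_2)^2\ge a^2/2$. The larger of the two maximal risks is therefore at least $0.59\,a^2/4>a^2/7$. □

## APPENDIX

**Unknown design distribution.** Assume Model R and (2.1), but let $P$ be unknown. Suppose that estimates are required at points $X_{n+1},\dots,X_{n+m}$, where $m\ge1$. These are drawn independently from $P$ and are available without responses. Let $\mathcal C$ and the $\mathcal K_j$ be convex classes of functions whose restrictions to finite sets are closed, and assume $g\in\mathcal C$.

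Let $P_t$ be the empirical distribution of $X_t,\dots,X_{n+m}$. At step $t$, compute $G_j$, $\phi_j$ and $u_t$ in $L_2(P_t)$. The average (2.5) is then defined at the $m$ new points, and agrees there with a member of $\mathcal C$. With $b_j$ denoting the multiplier that defines $Q_j$, we claim that

$$E\int b_j(\hat g-g)^2\,dP_{n+1}\le\int b_j(f_j-g)^2\,dP+r_j .$$

We also claim that, if $g\in\mathcal K_j$, the expected squared $L_2(P_{n+1})$ distance from $\hat g$ to $\mathcal K_j$ is at most $r_j$.

To prove this, let $\mathcal F_{t-1}$ be generated by the first $t-1$ data pairs and by $P_t$. These $\sigma$-fields increase, since $P_t$ is determined by $X_t$ and $P_{t+1}$. By exchangeability, each of $X_t,\dots,X_{n+m}$ has conditional law $P_t$ given $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$ and $X_t$, the error $\varepsilon_t$ still satisfies the sub-Gaussian bound. Steps (i) and (ii) of Section 5.1 therefore give (5.6), with the inner product of $L_2(P_t)$ in the $t$th term.

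For any bounded function $\psi$ determined by $\mathcal F_{t-1}$, exchangeability also gives

$$E\int\psi\,dP_t=E\int\psi\,dP_{n+1}.$$

After using (5.7), apply this with $\psi=b_j\{(u_t-g)^2-(f_j-g)^2\}$. After using (5.8), apply it with $\psi=\phi_{tj}^2$. In the second case, note that the average of the $u_t-\phi_{tj}$ agrees at the new points with a member of $\mathcal K_j$. Convexity now gives both claims. □

## REFERENCES

BLUM, A. and LYKOURIS, T. (2020). Advancing subgroup fairness via sleeping experts. In *Proc. 11th Innovations in Theoretical Computer Science Conference*.

CAI, Y., DASKALAKIS, C., LUO, H., WEI, C.-Y. and ZHENG, W. (2025). Proximal regret and proximal correlated equilibria. Preprint.

CATONI, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Lecture Notes in Math. **1851**. Springer, Berlin.

CHEN, X., CHERNOZHUKOV, V., FERNÁNDEZ-VAL, I., KOSTYSHAK, S. and LUO, Y. (2021). Shape-enforcing operators for generic point and interval estimators of functions. *J. Mach. Learn. Res.* **22**. arXiv:1809.01038.

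CHERNOZHUKOV, V., FERNÁNDEZ-VAL, I. and GALICHON, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* **96** 559–575.

DETTE, H., NEUMEYER, N. and PILZ, K. F. (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli* **12** 469–490.

DONOHO, D. L. (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41** 613–627.

FREUND, Y., SCHAPIRE, R. E., SINGER, Y. and WARMUTH, M. K. (1997). Using and combining predictors that specialize. In *Proc. 29th ACM Symposium on Theory of Computing* 334–343.

FREYBERGER, J. and KAPPENBERG, J. (2026). Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.

GOLDENSHLUGER, A., JUDITSKY, A. and NEMIROVSKI, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* **9** 1645–1712.

GORDON, G. J., GREENWALD, A. and MARKS, C. (2008). No-regret learning in convex games. In *Proc. 25th International Conference on Machine Learning* 360–367.

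GRÜNWALD, P., DE HEIDE, R. and KOOLEN, W. (2024). Safe testing. *J. Roy. Statist. Soc. Ser. B* **86** 1091–1128.

HALL, P. and HUANG, L.-S. (2001). Nonparametric kernel regression subject to monotonicity constraints. *Ann. Statist.* **29** 624–647.

JUDITSKY, A., RIGOLLET, P. and TSYBAKOV, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* **36** 2183–2206.

MAMMEN, E. (1991). Estimating a smooth monotone regression function. *Ann. Statist.* **19** 724–740.

MAMMEN, E., MARRON, J. S., TURLACH, B. A. and WAND, M. P. (2001). A general projection framework for constrained smoothing. *Statist. Sci.* **16** 232–248.

NEMIROVSKI, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*. Lecture Notes in Math. **1738**. Springer, Berlin.

PINELIS, I. (2020). Monotonicity preservation properties of kernel regression estimators. arXiv:2007.01757.

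ROBERTSON, T., WRIGHT, F. T. and DYKSTRA, R. L. (1988). *Order Restricted Statistical Inference*. Wiley, New York.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

TOSH, C. and HSU, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *Proc. 39th International Conference on Machine Learning*.

VOVK, V., TAKEMURA, A. and SHAFER, G. (2005). Defensive forecasting. In *Proc. 10th International Workshop on Artificial Intelligence and Statistics*.

WESTLING, T., VAN DER LAAN, M. J. and CARONE, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Statist.* **14** 3032–3069.

YANG, Y. (2000). Combining different procedures for adaptive regression. *J. Multivariate Anal.* **74** 135–161.
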